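# A Short Proof of the Dominance Theorem for Generalized Latent Class Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The search for a generalized latent class (GLC) model is pruned by a theorem of Chen, Hua and Liu: every irregular model is dominated by a regular one. Their proof iterates three operations, and the hardest of these is only outlined, by way of undirected models and a theorem on latent trees. We give a short, self-contained proof. It takes a model with the fewest parameters and sums out one latent variable.

The statement needs one clarification. The original proof tacitly assumes that the children of a *star* have no other parents. We prove the theorem under a weaker form of this assumption, and we show by a five-node example that the theorem is false if the assumption is dropped.

## 1 Introduction

A latent class model explains categorical data by one hidden variable, given which the observed variables are independent. Hierarchical latent class (HLC) models (Zhang 2002, Zhang 2004) replace this variable by a tree of hidden variables. The GLC models of Chen, Hua and Liu also allow links among the observed variables and several hidden parents for each of them. The main theorem of that paper (its Theorem 3.5) says that three local structures, called islands, ties and stars, can always be avoided without changing the observed distribution or adding parameters.

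The ***main difficulty*** in the original proof is the star. It is handled by passing to an undirected model, cutting out an HLC submodel, applying Zhang's reduction to it, and reassembling the model. The details are omitted. Ties take three separate expansions of the parameter count. Finally, the operations are repeated until the current model is free of the three structures, although regularity requires this of every equivalent model as well.

The ***contribution*** of this note is a proof without undirected models, results on HLC models, expanded parameter counts or iteration. Bayes' rule puts a star in the same form as a tie, so one formula serves for both. The saving in parameters is seen by comparing single tables. Choosing a minimal model takes care of all equivalent models at once.

The ingredients have earlier sources. The three reductions, and the summation formula for ties, are those of Chen, Hua and Liu. For trees, the principle that parsimonious models are regular is due to Zhang (2004); see also Zwiernik (2017, Proposition 2). Letting a latent variable record the states of all its neighbors but one is the device of Kočka and Zhang (2002, Lemmas 3.2 and 4.1). Reversing links by Bayes' rule and then summing out a node is standard (Shachter 1986).

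Section 3 states and proves the theorem, with the tacit assumption on stars made explicit. Section 4, which the proof does not use, shows that the most literal reading of the original statement is false.

## 2 Generalized Latent Class Models

This section fixes the notation.

### 2.1 Bayesian networks and their dimensionality

A Bayesian network is an acyclic directed graph with a *table* $P(V\mid Pa(V))$ at each node $V$. The table is a conditional distribution of $V$ given its parents, and it may have zero entries. The joint distribution is the product of the tables. We write $|V|$ for the number of states of $V$ and use lower-case letters for states. As in the original paper, $2\le |V|<\infty$.

**Definition 2.1** The *cost* of the table of $V$ is the positive integer
$$(|V|-1)\prod_{Y\in Pa(V)}|Y|.$$
The *dimensionality* $Dim(M)$ of a network $M$ is the total cost of its tables.

### 2.2 Structure of GLC models

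The nodes of a ***GLC model*** are divided into latent (hidden) and manifest (observed) nodes. The latent nodes, with the links among them, form a tree directed away from its root, and no link goes from a manifest node to a latent one. The network is rooted: all other nodes, including the manifest ones, descend from the root.

The dataset fixes the nonempty set of manifest variables and their states. The *manifest distribution* is the joint distribution summed over all latent variables.

## 3 Dominance and Minimal Models

We first recall dominance and regularity, then state the theorem and prove it.

### 3.1 Dominance

**Definition 3.1** Two GLC models $M$ and $M'$ are *marginally equivalent* if they have the same manifest distribution. In that case $M'$ *dominates* $M$ if $Dim(M')\le Dim(M)$, and the two are *equivalent* if $Dim(M')=Dim(M)$.

### 3.2 Regularity and the dominance theorem

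The three structures are as follows.

- **Island.** A latent node none of whose descendants is manifest.

- **Tie.** A latent node $X$ with a parent $U$ and exactly one child $Z$, such that at least one of the following holds:

  (a) $|U|\le |X|$;

  (b) $U$ is also a parent of $Z$;

  (c) $|Z|\le |X|$, and $X$ is the only parent of $Z$.

- **Star.** The root $X$, when it has $k\ge 3$ pairwise nonadjacent children and they can be listed as $Z_1,\dots,Z_{k-1},Z$, with $Z$ having the most states, so that
$$|X|>|Z_1|\cdots|Z_{k-1}|$$
and the ***parent condition*** holds: $X$ is the only parent of each of $Z_1,\dots,Z_{k-1}$.

Cases (a)–(c) cover the ties of Chen, Hua and Liu, together with the extra case (b) that their proof also removes. Counting more nodes as ties only strengthens the theorem.

The parent condition is not written in their definition of a star. Their proof uses it for all $k$ children, since it lets $X$ occur only in potentials on the links between $X$ and a single child. Here $Z$ may have any other parents.

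**Definition 3.2** A GLC model is *regular* if neither it nor any model equivalent to it has an island, a tie or a star.

**Theorem 3.3** Every GLC model $M$, and in particular every irregular one, is dominated by a regular GLC model.

### 3.3 Summing out (Proof of Theorem 3.3)

Among the GLC models marginally equivalent to $M$, choose $M'$ of least dimensionality. It dominates $M$, and every model equivalent to $M'$ attains the same minimum. It therefore suffices to show that **a model with an island, a tie or a star is marginally equivalent to a GLC model of strictly smaller dimensionality.**

A latent node $X$ occurs only in its own table and in those of its children. Let $F$ be the product of these tables, summed over the states of $X$. The joint distribution of the other nodes is $F$ times the remaining tables. So we may delete or replace $X$, and change the tables of its children, as long as $F$ is preserved.

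• **Island.** Following links down from an island leads to a childless latent node $X$, which is not the root. Here $F=1$. Deleting $X$ saves the cost of its table.

• **Tie.** Let $w$ denote the joint state of the parents of $Z$ other than $X$, if there are any. In case (b) it includes $u$. Then $F$ equals
$$P'(z\mid u,w):=\sum_x P(x\mid u)\,P(z\mid x,w), \tag{1}$$
which is a conditional distribution of $Z$. Delete $X$, make $U$ a parent of $Z$ if it is not one already, and give $Z$ the table $P'$. This preserves $F$. It contracts the link $U\to X$ of the latent tree, so the result is a GLC model.

The table $P'$ replaces two tables and costs no more than one of them: the old table of $Z$ in cases (a) and (b), and the table of $X$ in case (c). Hence the dimensionality drops.

• **Star.** Let $U$ be the tuple $(Z_1,\dots,Z_{k-1})$, so that $2\le|U|<|X|$, and write $u=(z_1,\dots,z_{k-1})$. By the parent condition and Bayes' rule,
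$$P(x)\prod_{i<k}P(z_i\mid x)=P(u)\,P(x\mid u),$$
where $P(\cdot\mid u)$ is any distribution if $P(u)=0$. Multiplying by the table of $Z$ and summing over $x$ gives
$$F=P(u)\,P'(z\mid u,w),$$
with $w$ and $P'$ as in (1).

Replace $X$ by a latent root whose states are the tuples $u$, with distribution $P(u)$. Let each $Z_i$ copy the $i$-th coordinate of the root, and give $Z$ the table $P'$. In the sum over the new root, only the state $(z_1,\dots,z_{k-1})$ contributes, so $F$ is preserved. The graph is the same and the root has fewer states. Hence no table costs more, and the table of the root costs less. ■

**Remark.** Rootedness was used only to know that the root is not an island. If one drops this requirement and admits models with no latent node, the same proof applies, because a childless root can then be deleted too.

## 4 Stars without the Parent Condition

The original definition of a star forbids links among the children but does not mention their other parents. In this section we show that one extra parent of one child can make the theorem fail.

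**Proposition 4.1** If the parent condition is omitted from the definition of a star, then there is an irregular GLC model that no regular GLC model dominates. It can be chosen to fit a dataset exactly.

The proof recovers the parameters of a model from eigenvectors. This is a classical method, presented for instance in the proof of Theorem 3 of Allman *et al.* (2014).

We also use the following standard facts (Bochnak *et al.* 1998, Sections 2.2 and 2.8). Closures, polynomial images and polynomial preimages of semialgebraic sets are semialgebraic. For semialgebraic sets:

- a nonempty open subset of $\mathbb R^n$ has dimension $n$;
- the dimension of a finite union is the largest dimension of its members;
- taking the closure preserves dimension;
- a polynomial map does not increase dimension, and an injective one preserves it.

**Proof:** Take one latent node $X$, four manifest nodes $A,W,B,C$, and the links
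$$X\to A,\qquad X\to B,\qquad X\to C,\qquad A\to W\to B.$$
The states of $X$ and $C$ are $0,\dots,4$, those of $W$ are $1,\dots,4$, and those of $A$ and $B$ are $0,1$. The three children of $X$ are pairwise nonadjacent, and $|X|=5>|A||B|$. Thus $X$ meets every requirement for a star except that $B$ has the extra parent $W$.

The tables of $X,A,W,B,C$ cost $4+5+6+20+20=55$, and the manifest distribution is
$$p(a,w,b,c)=P(w\mid a)\sum_x P(x)\,P(a\mid x)\,P(b\mid x,w)\,P(c\mid x).$$

*Step 1: on a nonempty open set, $p$ determines the 55 parameters.* Define $5\times5$ matrices $R$, $D_0$, $D_1$ and $S$ by
$$R_{0x}=1,\qquad R_{wx}=P(B=1\mid x,w),\qquad D_a=\operatorname{diag}_x P(a\mid x),\qquad S_{xc}=P(x)P(c\mid x).$$
Let $\Omega\subset\mathbb R^{55}$ be the set of parameters for which all table entries are positive, the diagonal of $D_1$ is strictly increasing, and $\det R\,\det S\neq0$.

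The first two requirements define a nonempty open set. The polynomial $\det R\,\det S$ is not identically zero: take $X$ uniform, $C=X$, and $B=1$ exactly when $X=W$. So $\Omega$ is nonempty, open and semialgebraic.

On $\Omega$, the distribution $p$ determines $P(w\mid a)=p(a,w)/p(a)$. It therefore determines the matrices $Q_a=RD_aS$, because
$$(Q_a)_{0c}=p(a,c),\qquad (Q_a)_{wc}=\frac{p(a,w,1,c)}{P(w\mid a)}.$$
Since $D_0+D_1=I$, we have $Q_0+Q_1=RS$ and
$$Q_1(Q_0+Q_1)^{-1}=RD_1R^{-1}.$$
The eigenvalues of this matrix, in increasing order, give $D_1$. Its eigenvectors, scaled to have top entry $1$, give the columns of $R$. Then $S=R^{-1}(Q_0+Q_1)$ gives $P(x)$ and $P(c\mid x)$. Hence the polynomial map from parameters to $p$ is injective on $\Omega$.

*Step 2: some of these distributions need 55 parameters.* The table of a node $V$ costs at least $|V|-1\ge1$. So, up to renaming, only finitely many choices of graph and cardinalities give a GLC model of dimensionality at most 54. The manifest distributions of these models form a semialgebraic set $E$ of dimension at most 54.

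By Step 1, the points of $\Omega$ with $p\in E$ form a set of dimension at most 54. Removing its closure from $\Omega$ leaves a nonempty open set. Choose a rational point in it, and let $M$ be the corresponding model. Its manifest distribution is rational, so it is the empirical distribution of some dataset.

Now let $M'$ be any GLC model that dominates $M$. Since $p\notin E$, we have $Dim(M')=55$, so $M$ is equivalent to $M'$. Without the parent condition, $M$ has a star, and so both $M$ and $M'$ are irregular. ■

## 5 Conclusions

The dominance theorem holds because a GLC model with the fewest parameters for its manifest distribution is regular. An island contributes a factor $1$, a tie contributes the table (1), and a star contributes the same table multiplied by $P(u)$. Each factor can be written with fewer parameters than the structure that produced it. For stars this requires an assumption on the parents of the children, which Proposition 4.1 shows cannot be left out of the definition.

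## References

Allman, E. S., Rhodes, J. A., Stanghellini, E. and Valtorta, M. (2014). Parameter identifiability of discrete Bayesian networks with hidden variables. arXiv:1406.0541.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Berlin: Springer.

Chen, Y., Hua, D. and Liu, F. Dominance of Bayesian networks and efficient learning of generalized latent class models.

Kočka, T. and Zhang, N. L. (2002). Dimension correction for hierarchical latent class models. *UAI-02*. arXiv:1301.0578.

Shachter, R. D. (1986). Evaluating influence diagrams. *Operations Research*, 34(6), 871-882.

Zhang, N. L. (2002). Hierarchical latent class models for cluster analysis. *AAAI-02*, 230-237.

Zhang, N. L. (2004). Hierarchical latent class models for cluster analysis. *Journal of Machine Learning Research*, 5, 697-723.

Zwiernik, P. (2017). Latent tree models. arXiv:1708.00847.
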